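# Outlier Probability of MUSIC and g-MUSIC: A Large Deviation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outliers of a subspace Direction-of-Arrival (DoA) estimator are rare events, so a Central Limit Theorem (CLT) does not determine their probability. We study this probability for a fixed number of Gaussian sources in white Gaussian noise, when the numbers of antennas and snapshots grow proportionally. At any fixed margin above the separation boundary, we approximate the density of the sample signal eigenvectors with a *relative* error that tends to zero, uniformly over its argument, the Signal-to-Noise Ratio (SNR) and the array geometry. This expresses the outlier probability and the Mean Square Error (MSE) of MUSIC as explicit integrals, up to a factor $1+o(1)$.

For bounded signal eigenvalues above the boundary, we also find the exact exponents of the subspace swap probability and of the non-resolution probabilities of MUSIC and g-MUSIC. The exponent of g-MUSIC never exceeds the swap exponent. MUSIC is not subject to this limit: for two widely spaced correlated sources slightly above the boundary, on a Uniform Linear Array (ULA), it produces exponentially fewer outliers than g-MUSIC.

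**Index Terms:** MUSIC, g-MUSIC, outlier probability, subspace swap, sharp large deviations, random matrix theory.

## I. Introduction

MUSIC [2] and g-MUSIC [3] estimate DoAs from the eigenvectors of a sample covariance matrix. Occasionally one of the deepest minima of the cost function belongs to no source. The resulting error is so much larger than a typical one that events of very small probability can govern the MSE.

Schenck, Mestre and Pesavento [1] set out to describe how these outliers arise. They proved a CLT for both cost functions and inserted the Gaussian limit into the mid-angle resolution test of [4]. Their prediction is accurate in absolute terms, but a CLT does not control ratios of small probabilities. The data plotted in [1, Fig. 1] show the difference. For MUSIC with correlated sources at 27 dB, the simulated failure probability is $2.4\cdot10^{-3}$ and the predicted one is $2.9\cdot10^{-5}$.

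The cause of outliers has also been debated. Thomas, Scharf and Tufts [5] attributed breakdown to a subspace swap and bounded its probability from below. Nadler [6] described the swap as a crossing of two eigenvalues. Johnson, Abramovich and Mestre [7] found that MUSIC can break down while the subspaces are still separated. The large-array results in [8], [9] concern typical fluctuations, and exact finite-size eigenvector densities are available as series [10].

The closest mathematical work has logarithmic accuracy and fixed spikes. Biroli and Guionnet [11] proved a Large Deviation Principle (LDP) for the top eigenpair with one spike. They observed that the second eigenvalue can leave the bulk and join the first. Guionnet and Husson [12] proved an LDP for the eigenvalues with several spikes, from which the cost of an eigenvalue crossing can be extracted. For white matrices, Forrester [13] computed the prefactor of the eigenvalue tail from the Gaussian fluctuations of a linear statistic. Our proof combines that idea and the deflation used in [11] with a matrix form of the Bahadur–Rao method [14].

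This article makes the following contributions, all for a fixed number of sources.

- We obtain the joint density of the leading sample eigenpairs outside the noise bulk up to a factor $1+o(1)$, with no bound on the SNR. Above the separation boundary, this gives the law of the sample signal subspace with the same accuracy on every event.
- For bounded signal eigenvalues above the boundary, we give the swap exponent in closed form, and the non-resolution exponents of both estimators as finite-dimensional minima.
- We identify an outlier mechanism specific to g-MUSIC and prove that it can reverse the ranking of the two methods seen in the experiments of [1].

The analysis in [1] allows the number of sources to grow, which we do not treat. For g-MUSIC we determine exponents but not prefactors.

Sections II–IV introduce the model, the tools and the estimators. Section V states the results, Sections VI and VII prove them, and Section VIII concludes.

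*Notation.* $\mathbf I$ is an identity matrix and $\|\cdot\|$ is the spectral norm. A *standard* matrix has independent $\mathcal{CN}(0,1)$ entries. The positive constants $C,\kappa$ do not depend on $N$ and may change between lines. All estimates are for sufficiently large $N$.

## II. Signal Model

An array of $M$ antennas, with unit-norm steering vectors $a(\theta)$, receives $K$ sources. Both estimators are scale invariant, so we set the noise power to one. With steering matrix $A$ and source covariance $R_{\rm s}$, the covariance of a snapshot is
$$R=AR_{\rm s}A^H+\mathbf I=\mathbf I+U(\Gamma-\mathbf I)U^H. \tag{1}$$
Here $U=[u_1,\dots,u_K]$ is an isometry and $\Gamma=\operatorname{diag}(\gamma_1\ge\dots\ge\gamma_K\ge1)$.

**Assumption 1.** The $N$ columns of $Y$ are independent $\mathcal{CN}(0,R)$ vectors. The number $K$ is fixed, and $c=M/N$ converges to a limit in $(0,\infty)$.

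The matrix $\hat R=YY^H/N$ has eigenvalues $x_1\ge x_2\ge\cdots$ and unit eigenvectors $v_1,v_2,\dots$, to which we give independent uniform phases.

## III. Random Matrix Theory Preliminaries

Put
$$z(\omega)=\omega+\frac{c\,\omega}{\omega-1},\qquad \gamma_*=1+\sqrt c,\qquad x_+=z(\gamma_*)=\gamma_*^2 .$$
Let $\omega(x)$ be the inverse of $z:[\gamma_*,\infty)\to[x_+,\infty)$. Let $\nu$ be the Marchenko–Pastur law associated with $Z^HZ/N$ for a standard $M\times N$ matrix $Z$. Then $\int(x-t)^{-1}d\nu(t)=1/\omega(x)$, which also defines $\omega$ off the real axis. Writing $\omega=\omega(x)$, we have
$$\ell(x):=\int\log(x-t)\,d\nu=\log\omega+c\log\Big(1-\frac1\omega\Big)+\frac c{\omega-1},$$
$$s(x,y):=\int\frac{d\nu(t)}{(x-t)(y-t)}=\frac1{\omega(x)\omega(y)(1-\Omega(x,y))},$$
where $\Omega(x,y)=c/[(\omega(x)-1)(\omega(y)-1)]$.

Two cost functions will appear:
$$I_0(x)=\int_{x_+}^x\Big(\frac{\omega(t)}t-\frac1{\omega(t)}\Big)dt,\qquad J(x,\gamma)=\int_x^\infty\Big(\frac1{\omega(t)}-\frac1\gamma\Big)_+dt. \tag{2}$$
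The first is the cost of lifting a noise eigenvalue to $x$. It is convex, with $I_0'(x_+)=0$. The second is the cost of holding a signal eigenvalue below $x$. With $\check\omega=x/\omega=1+c/(\omega-1)\in(1,\gamma_*]$, integration gives
$$\begin{aligned}I_0(x)&=x-(c-1)\log x-2\ell(x)-1-c+c\log c\\&=\omega-\check\omega-\log\frac\omega{\check\omega}+c\log\frac{1-1/\check\omega}{1-1/\omega},\end{aligned}\tag{3}$$
and, for $\gamma\ge\omega$,
$$\begin{aligned}J(x,\gamma)&=\ell(z(\gamma))-\ell(x)-\frac{z(\gamma)-x}\gamma\\&=\frac x\gamma-\check\omega+\log\frac\gamma\omega+c\log\frac{1-1/\gamma}{1-1/\omega}.\end{aligned}\tag{4}$$

We use three known facts. In them $T=Z^HZ/N$, where $Z$ is standard of size $(M-O(1))\times(N-O(1))$.

**(F1)** *Gaussian concentration* [15]. If $t\mapsto f(t^2)$ is Lipschitz, then $\operatorname{tr}f(T)$ is sub-Gaussian about its mean, with a constant controlled by the Lipschitz constant. For bounded $\|R\|$, the same holds for $\sqrt{Nx_k}$ and for $\sqrt N\,a^Hf(\hat R)a$ with $\|a\|=1$. Also, $\mathbb P(\|T\|>x_++\epsilon)\le e^{-\kappa N}$. The empirical eigenvalue law of $T$, or of $Y^HY/N$, leaves a given weak neighborhood of $\nu$ with probability at most $e^{-\kappa N^2}$.

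**(F2)** *CLT for linear statistics* [16, Theorem 1.1 and Lemma 1.1]. Let $Z$ be $M\times N$, and let holomorphic functions $f_N$ converge uniformly on a complex neighborhood of $[0,x_+]$. Then $\operatorname{tr}f_N(T)-N\int f_Nd\nu$ is asymptotically a centered Gaussian variable. The limiting covariance for $\log(1-t/x)$ and $\log(1-t/y)$ is $-\log(1-\Omega(x,y))$.

**(F3)** *First-order limits* [17], [18]. If $\Gamma$ converges, then $x_k-z(\max\{\gamma_k,\gamma_*\})\to0$ in probability for $k\le K$. For deterministic unit vectors $a$ and nonreal $t$,
$$a^H(\hat R-t)^{-1}a-\frac{\omega(t)}t\,a^H(R-\omega(t))^{-1}a\to0\quad\text{in probability}.$$

## IV. MUSIC and g-MUSIC DoA Estimation

Each method selects the $K$ deepest local minima of a cost function $\hat\eta(\theta)=1-a(\theta)^H\Pi a(\theta)$. MUSIC uses $\Pi_{\rm c}=\sum_{m\le K}v_mv_m^H$. The g-MUSIC method of [1], [3] uses $\Pi_{\rm g}=\sum_m\psi_mv_mv_m^H$, where
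$$\psi_m=\begin{cases}1+\sum_{k>K}r_k(x_m),&m\le K,\\-\sum_{k\le K}r_k(x_m),&m>K,\end{cases}\qquad r_k(t)=\frac t{t-x_k}-\frac t{t-\mu_k}. \tag{5}$$
The index $k$ runs over the nonzero eigenvalues. The $\mu_k$ solve $\sum_ix_i/(x_i-\mu)=N$ and interlace as $x_1>\mu_1>x_2>\mu_2>\cdots$.

A *resolution test* declares failure when $\sum_l\alpha_l\hat\eta(\bar\theta_l)\ge0$, for finitely many directions $\bar\theta_l$ and fixed real weights with $\sum_l\alpha_l=0$. Equivalently, it fails when
$$\operatorname{tr}(D\Pi)\le0,\qquad D=\sum_l\alpha_l\,a(\bar\theta_l)a(\bar\theta_l)^H. \tag{6}$$
The test in [1] puts the weights $(\frac12,\frac12,-1)$ on two DoAs and their midpoint. The weights $(1,-1)$ compare a true DoA with a false one.

## V. Main Results: Rare Events of MUSIC and g-MUSIC

### A. The Law of the Sample Signal Subspace

Fix $L\ge1$ and write $X=(x_1,\dots,x_L)$ and $V=[v_1,\dots,v_L]$. Let $p(X,V)$ be their density with respect to $dX\,dV$, where $dV$ is the uniform probability on $M\times L$ isometries.

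Set $\tau_k=v_k^H(\mathbf I-R^{-1})v_k$. Define $G=\operatorname{diag}(g_1\ge\dots\ge g_K\ge1)$ by letting $1-1/g_j$ be the eigenvalues of $(\mathbf I-\Gamma^{-1})(\mathbf I-U^HVV^HU)$. The $g_j$ are the signal eigenvalues that remain after $V$ has been removed. The exponent of the density is
$$\mathcal I(X,V)=\sum_{k=1}^L\big[I_0(x_k)-x_k\tau_k\big]+\log\det(V^HRV)+\sum_{j=1}^KJ(x_L,g_j). \tag{7}$$

For the prefactor, let $y_j=z(\max\{g_j,\omega(x_L)\})$ and define the nonnegative diagonal $K\times K$ matrices
$$\beta=\operatorname{diag}(y_j-x_L),\quad H_0=\operatorname{diag}\Big(\frac1{g_j}-\frac1{\omega(y_j)}\Big),\quad S_k=(x_k-x_L)\operatorname{diag}\big(s(x_k,y_j)\big).$$
Note that $\beta H_0=0$. Let $\Xi$ be Hermitian, with independent centered Gaussian entries on and above the diagonal, circular off the diagonal, and $\mathbb E|\Xi_{ij}|^2=s(y_i,y_j)$. With $H=H_0+\Xi/\sqrt N$, put
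$$\Psi=\mathbb E\Big[\prod_{k=1}^L\det(H+S_k)^2\;e^{-N\operatorname{tr}\beta H}\;1\{H\succ0\}\Big].$$
Let $(p_i,e_i)$ run through the list
$$(x_1,2),\dots,(x_L,2),\ (x_L,K),\ (y_1,-1),\dots,(y_K,-1),$$
and define
$$\Phi=\prod_i\Big(\frac{\omega(p_i)^K}{(\omega(p_i)-1)^{K+L}}\Big)^{e_i}\prod_{i,j}\big(1-\Omega(p_i,p_j)\big)^{-e_ie_j/2}.$$
Finally, with $\Delta(X)=\prod_{k<l}(x_k-x_l)$, set
$$\mathcal A(X,V)=\frac{c^{L^2/2}}{(2\pi)^L}\,\Delta(X)^2\det(G)^L\,\Phi\,\Psi .$$
These quantities use $c=M/N$ and depend on $V$ only through the $K\times L$ matrix $U^HV$.

**Theorem 1.** *Under Assumption 1, for every fixed $L$ and $\epsilon>0$,*
$$p(X,V)=(1+o(1))\,\mathcal A(X,V)\,e^{-N\mathcal I(X,V)},$$
*uniformly over all $R$ of the form (1), all $V$, and all $X$ with $x_L\ge x_++\epsilon$.*

Above the separation boundary $\gamma_K=\gamma_*$, the excluded values of $X$ are negligible for every $V$.

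**Theorem 2.** *Let Assumption 1 hold, take $L=K$ and fix $\delta>0$. For every sufficiently small $\epsilon>0$, the function*
$$p^*(V)=\int_{x_1>\dots>x_K\ge x_++\epsilon}\mathcal A(X,V)\,e^{-N\mathcal I(X,V)}\,dX$$
*and the true density $p(V)$ of $V$ satisfy*
$$\sup_{R:\ \gamma_K\ge\gamma_*+\delta}\ \sup_V\ \Big|\frac{p(V)}{p^*(V)}-1\Big|\to0 .$$
*Hence $\mathbb Ef(V)=(1+o(1))\int fp^*\,dV$, uniformly over these $R$ and all measurable $f\ge0$.*

*Remark.* One may take for $f$ the indicator that the $K$ deepest MUSIC minima miss the sources, or the squared DoA error. The same applies to root-MUSIC, ESPRIT and any other estimator computed from $V$. The SNR may diverge and the sources may approach each other at any rate, provided $\gamma_K\ge\gamma_*+\delta$. Where $g_1\le(1-\epsilon)\omega(x_L)$, the prefactor is elementary, because then $\Psi\sim\prod_{j,k}(1/g_j-1/\omega(x_k))^2$.

### B. Probability of a Subspace Swap

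**Assumption 2.** $\Gamma$ converges to a finite limit, and $\gamma_K>\gamma_*$ in the limit.

From now on, exponents and rate functions use the limiting values of $c$ and $\Gamma$.

Several definitions of a swap are in use. We say that a *swap* occurs when $\tau_{K+1}\ge\tau_K$, so that $R$ ranks the last signal eigenvector and the first noise eigenvector in the wrong order. For $K=1$ this means $|u_1^Hv_2|\ge|u_1^Hv_1|$.

**Theorem 3.** *Under Assumptions 1 and 2, $-\frac1N\log\mathbb P(\text{swap})\to\mathcal E_{\rm s}$, where, with $\gamma=\gamma_K$,*
$$\mathcal E_{\rm s}=\min_{x\ge x_+}\big[I_0(x)+J(x,\gamma)\big]=\log\frac{\gamma\check\omega_{\rm s}}{\omega_{\rm s}^2}+c\log\frac{(1-1/\gamma)(1-1/\check\omega_{\rm s})}{(1-1/\omega_{\rm s})^2}. \tag{8}$$
*Here $\omega_{\rm s}$ is the larger root of $(\gamma+1)\omega^2-(3\gamma+1-c)\omega+2\gamma(1-c)$, and $\check\omega_{\rm s}=1+c/(\omega_{\rm s}-1)$.*

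For example, $M=N$ gives $\mathcal E_{\rm s}=\log\frac{(\gamma-1)(\gamma+1)^3}{(2\gamma-1)^3}$.

### C. Probability of Resolution

Let $\tilde U=[U,U']$ be an isometry with a fixed number of columns, and write $B=\tilde U^HV=[b_1,\dots,b_L]$. Define
$$\mathcal R_L(X,B)=\mathcal I(X,V)-c\log\det(\mathbf I-B^HB)$$
for $x_1\ge\dots\ge x_L\ge x_+$ and $\|B\|<1$, and $\mathcal R_L=\infty$ elsewhere.

**Assumption 3.** The range of $\tilde U$ contains that of $D$, and $\tilde U^HD\tilde U\to D_\infty\ne0$.

Let $w(x)=x\omega'(x)/\omega(x)$, the weight of the fixed-rank estimator in [19]. Define
$$\mathcal E_{\rm c}=\inf\Big\{\mathcal R_K:\ \sum_{k\le K}b_k^HD_\infty b_k\le0\Big\},$$
$$\mathcal E_{\rm w}=\inf\Big\{\mathcal R_K:\ x_K>x_+,\ \sum_{k\le K}w(x_k)\,b_k^HD_\infty b_k\le0\Big\}.$$

**Theorem 4.** *Under Assumptions 1–3, the failure probabilities of the test (6) satisfy*
$$-\frac1N\log\mathbb P(\text{MUSIC fails})\to\mathcal E_{\rm c},\qquad-\frac1N\log\mathbb P(\text{g-MUSIC fails})\to\min\{\mathcal E_{\rm w},\mathcal E_{\rm s}\}.$$

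*Remark.* If $\mathcal E_{\rm c}<\mathcal E_{\rm s}$, almost all MUSIC failures occur without a swap, in line with [7]. If $\mathcal E_{\rm c}>\mathcal E_{\rm s}$, MUSIC passes the test after almost all swaps. Moreover, $J(x_+,\gamma)\le\log\gamma$, so $\mathcal E_{\rm c}\le\sum_k\log\gamma_k$ and $\mathcal E_{\rm s}\le\log\gamma_K$. The true exponents thus grow at most logarithmically with the SNR. A Gaussian law with variance of order $1/(N\cdot\mathrm{SNR})$ would give linear growth.

The last theorem concerns the DoA estimates themselves. Consider a ULA, $a(\theta)=M^{-1/2}(e^{\mathrm im\theta})_{m=0}^{M-1}$, with fixed distinct spatial frequencies $\theta_k$ and fixed $R_{\rm s}\succ0$. Fix disjoint closed arcs of positive length, centered at the $\theta_k$, that do not cover the circle. An *outlier* occurs unless the $K$ deepest local minima lie one in each arc.

**Theorem 5.** *In this setting, under Assumptions 1 and 2, the following hold.*

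*(a) $\mathbb P(\text{g-MUSIC outlier})\ge e^{-N(\mathcal E_{\rm s}+o(1))}$.*

*(b) Let $K=2$, with equal powers and a positive correlation coefficient, so that the limits $\gamma_1>\gamma_2$ determine $R_{\rm s}$. For every $\gamma_1>\gamma_*$ there are $\mathcal E_0,\delta>0$ such that, whenever $\gamma_*<\gamma_2<\gamma_*+\delta$, we have $\mathcal E_{\rm s}<\mathcal E_0$ and $\mathbb P(\text{MUSIC outlier})\le e^{-N\mathcal E_0}$.*

In case (b), the ratio of the g-MUSIC to the MUSIC outlier probability grows exponentially in $N$.

## VI. Proof of Theorems 1 and 2

No constant in this section depends on $R$, $X$ or $V$.

### A. An Exact Formula

Let $n=N-L$, and let $Z_1,Z_2$ be independent standard matrices of sizes $K\times n$ and $(M-K-L)\times n$. Put $T=Z_2^HZ_2/N$ and $W=T+Z_1^HGZ_1/N$.

**Lemma 1.** *We have $p(X,V)=\Delta(X)^2Q(X)$, where*
$$Q(X)=\frac{C_N\,\Lambda(X)}{\det(V^HRV)^N\det(G)^L}\prod_kx_k^{M+N-2L}e^{-Nx_k(1-\tau_k)}, \tag{9}$$
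$$\Lambda(X)=\mathbb E\Big[\prod_k\det(\mathbf I-W/x_k)^2\,1\{\|W\|<x_L\}\Big],$$
*and $C_N\sim c^{L^2/2}(2\pi)^{-L}e^{NL(1+c-c\log c)}$.*

*Proof.* For $R=\mathbf I$, the eigenvectors are Haar distributed and independent of the eigenvalues. The ordered nonzero eigenvalues have density [20]
$$\frac{N^{MN}}{\prod_{j\le\min(M,N)}(M-j)!\,(N-j)!}\prod_ix_i^{|M-N|}e^{-Nx_i}\prod_{i<j}(x_i-x_j)^2 .$$
The factors that involve only $x_{L+1},x_{L+2},\dots$ form the corresponding density for $ZZ^H/N$, with $Z$ standard of size $(M-L)\times n$. The ratio of the normalizing constants is
$$C_N=\frac{N^{L(M+N-L)}}{\prod_{j\le L}(M-j)!\,(N-j)!},$$
and Stirling's formula gives its asymptotics. The remaining factors are $\Delta(X)^2\prod_kx_k^{M+N-2L}e^{-Nx_k}\det(\mathbf I-ZZ^H/(Nx_k))^2$ and the ordering constraint.

For general $R$, multiply by the likelihood ratio $\det(R)^{-N}e^{N\operatorname{tr}(\mathbf I-R^{-1})\hat R}$. Complete $V$ to a unitary matrix $[V,V_\perp]$, and let $R_\perp=(V_\perp^HR^{-1}V_\perp)^{-1}$. Its eigenvalues are $g_1,\dots,g_K,1,\dots,1$. By unitary invariance, $V_\perp^H\hat RV_\perp$ may be identified with $ZZ^H/N$. The exponent of the likelihood ratio is then
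$$N\sum_kx_k\tau_k+\operatorname{tr}Z^H(\mathbf I-R_\perp^{-1})Z .$$
The second term changes the column covariance of $Z$ to $R_\perp$ and produces the factor $\det(G)^n$. Under the new law, $Z^HZ/N$ is distributed as $W$. Finally, $\det R=\det(V^HRV)\det G$ by the Schur complement formula. ∎

### B. Asymptotic Evaluation

Write $x=x_L\ge x_++\epsilon$. Ties among the $x_k$ are allowed in $Q$ and $\Lambda$. Let
$$H(t)=G^{-1}-Z_1(t-T)^{-1}Z_1^H/N.$$
Then $\|W\|<x$ if and only if $\|T\|<x$ and $H(x)\succ0$. Moreover,
$$\det(\mathbf I-W/t)=t^{-n}\det(t-T)\,\det G\,\det H(t).$$

Given $T$ with $\|T\|<x$, let $\tilde{\mathbb P}$ be the law under which the rows of $Z_1$ are independent centered complex Gaussian vectors, row $j$ having covariance $(x-T)(y_j-T)^{-1}$. Then
$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=e^{N\operatorname{tr}\beta(G^{-1}-H(x))}\prod_j\frac{\det(x-T)}{\det(y_j-T)} .$$
Consequently,
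$$\Lambda(X)=\frac{\det(G)^{2L}e^{N\operatorname{tr}\beta G^{-1}}}{\prod_kx_k^{2n}}\ \mathbb E\Big[\prod_i\det(p_i-T)^{e_i}\,1\{\|T\|<x\}\,\Psi_T\Big], \tag{10}$$
$$\Psi_T=\tilde{\mathbb E}\Big[\prod_k\det H(x_k)^2\,e^{-N\operatorname{tr}\beta H(x)}\,1\{H(x)\succ0\}\Big].$$

Let $\mathcal D$ be the product of determinants in (10), with each eigenvalue $t$ of $T$ replaced by $\min\{t,x_++\epsilon/2\}$. The next two lemmas are proved in Appendices A and B.

**Lemma 2.** *Uniformly, $\mathbb E\mathcal D\sim\Phi\,e^{N\sum_ie_i\ell(p_i)}$ and $\mathbb E\mathcal D^2\le C(\mathbb E\mathcal D)^2$.*

**Lemma 3.** *We have $N^{-C}\le\det(G)^{2L}\Psi\le C$ and $\det(G)^{2L}\Psi_T\le1$. Furthermore, $\Psi_T\sim\Psi$ uniformly on an event $\mathcal G\subset\{\|T\|\le x_++\epsilon/2\}$ with $\mathbb P(\mathcal G^c)\le e^{-\kappa\sqrt N}$.*

The functions $(x_k-t)^2$ and $(x-t)/(y_j-t)$ are nonincreasing in $t<x$. Hence $\mathcal D$ dominates the product in (10), and equals it on $\mathcal G$. By Cauchy–Schwarz, an event $\mathcal F$ determined by $T$ contributes at most
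$$N^C\,\mathbb P(\mathcal F)^{1/2}\,\Psi\,\mathbb E\mathcal D \tag{11}$$
to the expectation in (10). Taking $\mathcal F=\mathcal G^c$ shows that this expectation is $(1+o(1))\Psi\,\mathbb E\mathcal D$.

Substitute this into (10) and (9). The powers of $x_k$ combine to $x_k^{M-N}$, and the first lines of (3) and (4) turn the exponent into $-N\mathcal I$. This proves Theorem 1. ∎

Since $\omega(p)\asymp p$ and $y_j\asymp\max\{x_L,g_j\}$, we have also shown that
$$Q(X)=N^{O(1)}e^{-N\mathcal I(X,V)}\prod_kx_k^{-2L}\prod_j\min\{x_L,g_j\}^{-L},\qquad x_L\ge x_++\epsilon. \tag{12}$$

### C. The Neighborhood of the Bulk

For arbitrary $X$, let $X^\epsilon$ have coordinates $x_k^\epsilon=\max\{x_k,x_++\epsilon\}$. The integrand of $\Lambda$ increases when $X$ is replaced by $X^\epsilon$. The other factors in (9) decrease by a factor of at most $\exp(N\sum_k(x_k^\epsilon-x_k))$. If $x_L<x_+-\epsilon$, the integrand of $\Lambda(X)$ vanishes outside $\mathcal F=\{\|T\|<x_+-\epsilon\}$, so we can apply (11) at $X^\epsilon$ together with (F1). Therefore
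$$Q(X)\le\begin{cases}e^{2L\epsilon N}Q(X^\epsilon),&x_L\ge x_+-\epsilon,\\ e^{-\kappa N^2}Q(X^\epsilon),&x_L<x_+-\epsilon.\end{cases} \tag{13}$$

*Proof of Theorem 2.* Let $\sigma$ be the smallest singular value of the square matrix $U^HV$. Then $\tau_K\ge(1-1/\gamma_K)\sigma^2$ and $1-1/g_1\ge(1-1/\gamma_K)(1-\sigma^2)$. Adding these inequalities gives
$$\tau_K-1/g_1\ge-1/\gamma_K. \tag{14}$$

For $d>\epsilon$, let $\phi$ map $[0,x_++2d]$ affinely and increasingly onto $[x_++d,x_++2d]$, and let it be the identity beyond. Apply it to each coordinate. Then $\phi(X)\ge X^\epsilon$. If $x_K<x_++\epsilon$, formulas (7) and (14) give
$$\begin{aligned}\mathcal I(X^\epsilon,V)-\mathcal I(\phi(X),V)&\ge(d-\epsilon)\Big[\tau_K+\frac1{\omega(x_++d)}-\frac1{g_1}\Big]-KI_0(x_++2d)\\&\ge(d-\epsilon)\Big[\frac1{\omega(x_++d)}-\frac1{\gamma_*+\delta}\Big]-KI_0(x_++2d).\end{aligned}$$
Since $I_0(x_++2d)=o(d)$, we can choose $d$ so that the right side exceeds $2K\epsilon+2\kappa$ for all small $\epsilon$.

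The coordinates in which $X^\epsilon$ and $\phi(X)$ differ lie in $[x_+,x_++2d]$. Hence (12) and (13) yield $Q(X)\le e^{-\kappa N}Q(\phi(X))$. The slope of $\phi$ is bounded below, so $\Delta(X)\le C\Delta(\phi(X))$, and a change of variables gives
$$\int_{x_K<x_++\epsilon}p(X,V)\,dX\le Ce^{-\kappa N}p(V).$$
Theorem 1 applies to the rest of the integral. ∎

## VII. Proof of Theorems 3–5

Constants may now depend on the limit of $\Gamma$.

**Lemma 4.** *If $\Gamma$ converges, then $(X,B)$ satisfies an LDP with speed $N$ and good rate function $\mathcal R_L$.*

*Proof.* If $\tilde U$ has $r$ columns, then under $dV$ the block $B$ has density $N^{O(1)}\det(\mathbf I-B^HB)^{M-r-L}$ on $\|B\|<1$. The function $\mathcal R_L$ is continuous on its domain. It diverges as $\|B\|\to1$ and grows linearly in $x_1$, because $\tau_k\le1-1/\gamma_1$. Both properties hold uniformly for the parameters at finite $N$.

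Integrating (12) over small balls gives the lower bound. For a closed set, (12) and (13) bound the upper limit of $\frac1N\log\mathbb P$ by $2L\epsilon-\inf\mathcal R_L$, where the infimum is over an $O(\epsilon)$-neighborhood of the set. Let $\epsilon\to0$. ∎

### A. Eigenvalue Crossings

Write $\gamma=\gamma_K$. On $[x_+,z(\gamma)]$, the derivative of $I_0+J(\cdot,\gamma)$ is $1/\check\omega+1/\gamma-2/\omega$. It increases from a negative to a positive value, and the function increases beyond $z(\gamma)$. The minimizer is therefore a point $x_{\rm s}=z(\omega_{\rm s})\in(x_+,z(\gamma))$.

Clearing denominators gives the quadratic in Theorem 3, which has only one root above $1$. At this root the nonlogarithmic terms in the second lines of (3) and (4) cancel. This proves the second equality in (8).

**Lemma 5.** *$\min\{\mathcal R_{K+1}:x_K=x_{K+1}\}=\mathcal E_{\rm s}$.*

*Proof.* We first exhibit a configuration of cost $\mathcal E_{\rm s}$. With $\mathbf e_k$ the coordinate vectors, take
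$$\begin{gathered}x_k=z(\gamma_k)\ \ (k<K),\qquad x_K=x_{K+1}=x_{\rm s},\\ b_k=\sqrt{q_k}\,\mathbf e_k\ \ (k\le K),\qquad b_{K+1}=0,\qquad q_k=\frac{1/\check\omega(x_k)-1/\gamma_k}{1-1/\gamma_k}.\end{gathered}\tag{15}$$
The $g_j$ are then the numbers $\check\omega(x_k)<\gamma_*$, so the $J$ terms in (7) vanish. By (3) and (4), column $k\le K$ contributes
$$I_0(x_k)-x_k(1-1/\gamma_k)q_k+\log\big(1+(\gamma_k-1)q_k\big)-c\log(1-q_k)=J(x_k,\gamma_k).$$
This is zero for $k<K$. The last column contributes $I_0(x_{\rm s})$, so the total is $\mathcal E_{\rm s}$.

For the reverse inequality, extend $I_0$ by zero below $x_+$. We claim that, for all $x$ and all $x'>x_+$,
$$\mathbb P(x_{K+1}>x,\ x_K<x')\le e^{-N(I_0(x)+J(x',\gamma)-o(1))}. \tag{16}$$
Write $Y^HY/N=T+Z_1^H\Gamma Z_1/N$, where $T$ is now formed from the $M-K$ noise rows. Interlacing gives $\|T\|\ge x_{K+1}$. Lemma 4 with $\Gamma=\mathbf I$ gives $\mathbb P(\|T\|>x)\le e^{-N(I_0(x)-o(1))}$. This proves (16) if $x'\ge z(\gamma)$, so assume $x'<z(\gamma)$.

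Compress $Y^HY/N$ to the eigenvectors of $T$ with eigenvalues $t_r\le(x_++x')/2$. If $x_K<x'$, the compression has fewer than $K$ eigenvalues in $[x',\infty)$. Their number equals the number of eigenvalues of $\Gamma^{1/2}F\Gamma^{1/2}$ in $[1,\infty)$, where
$$F=\frac1N\sum_r\frac{\zeta_r\zeta_r^H}{x'-t_r}$$
and the $\zeta_r$ are independent $\mathcal{CN}(0,\mathbf I_K)$ vectors given $T$. Hence $\lambda_{\min}(F)\le1/\gamma+o(1)$.

For a fixed unit vector $e$ and $\eta>0$, Chernoff's bound with parameter $z(\gamma)-x'$ gives
$$\mathbb P\big(e^HFe\le1/\gamma+\eta\mid T\big)\le e^{N(z(\gamma)-x')(1/\gamma+\eta)}\prod_r\frac{x'-t_r}{z(\gamma)-t_r}.$$
By (4) and (F1), this is at most $e^{-N(J(x',\gamma)-C\eta)}$, except for a set of $T$ of probability $e^{-\kappa N^2}$. Also, $\|F\|\le\sqrt N$ outside an event of probability $e^{-\kappa N^{3/2}}$. A union bound over a $1/N$-net of the unit sphere of $\mathbb C^K$ now proves (16).

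Finally, apply the LDP lower bound to the open event in (16), and let $x$ and $x'$ tend to a common value $t$. This gives $\mathcal R_{K+1}\ge I_0(t)+J(t,\gamma)\ge\mathcal E_{\rm s}$ wherever $x_K=x_{K+1}=t$. ∎

*Proof of Theorem 3.* Suppose $\tau_{K+1}\ge\tau_K$, and replace $x_K$ and $x_{K+1}$ by their average. This does not increase $\sum I_0(x_k)$, by convexity. Nor does it increase $-\sum x_k\tau_k$ or $\sum J(x_{K+1},g_j)$. So $\mathcal R_{K+1}\ge\mathcal E_{\rm s}$ on the swap event, by Lemma 5.

Conversely, exchanging $b_K$ and $b_{K+1}$ in (15) gives a point of cost $\mathcal E_{\rm s}$ with $\tau_{K+1}>\tau_K$. Lemma 4 completes the proof. ∎

### B. Resolution Exponents

The next two lemmas describe g-MUSIC away from a crossing and at a crossing. They are proved in Appendix C.

**Lemma 6.** *Fix $\delta,\eta,\bar x>0$. Outside an event of probability $e^{-\kappa N^2}$, the conditions $x_K-x_{K+1}\ge\delta$ and $x_1\le\bar x$ imply $x_K\ge x_++3\delta/4$ and*
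$$\Big\|\Pi_{\rm g}-\sum_{k\le K}w(x_k)v_kv_k^H\Big\|\le\eta .$$

**Lemma 7.** *Let $\mathcal O$ be an open set of pairs of vectors whose closure contains $(\sqrt{q_K}\mathbf e_K,0)$ or $(0,\sqrt{q_K}\mathbf e_K)$. Take $L=K+2$. For each $\eta>0$ there is an event determined by $(X,B)$, of probability at least $e^{-N(\mathcal E_{\rm s}+\eta)}$, on which $(b_K,b_{K+1})$ lies in a fixed compact subset of $\mathcal O$ and, uniformly in norm,*
$$\frac{x_K-x_{K+1}}{x_K}\,\Pi_{\rm g}=v_Kv_K^H-v_{K+1}v_{K+1}^H+o(1). \tag{17}$$

*Proof of Theorem 4.* The matrix $D_\infty$ is nonzero with trace zero, so it is indefinite. Choose $e$ with $e^HD_\infty e<0$. Adding a small multiple of $e$ to $b_1$, with the sign that makes the linear term nonpositive, makes either constraint strict. By continuity, $\mathcal E_{\rm c}$ and $\mathcal E_{\rm w}$ are unchanged when "$\le0$" is replaced by "$<0$". The statement for MUSIC now follows from Lemma 4.

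For g-MUSIC, Lemma 6 shows that, up to probability $e^{-\kappa N^2}$, failure implies one of three events:

- $x_K-x_{K+1}\le\delta$;
- $x_1\ge\bar x$;
- $x_K\ge x_++3\delta/4$ and $\sum_kw(x_k)b_k^HD_\infty b_k\le C\eta$.

Apply the LDP upper bound. Let $\eta\to0$, and then $\delta\to0$ and $\bar x\to\infty$. By goodness of the rate functions and Lemma 5, the exponent is at least $\min\{\mathcal E_{\rm w},\mathcal E_{\rm s}\}$.

Next, take $\mathcal O=\{b_K^HD_\infty b_K<b_{K+1}^HD_\infty b_{K+1}\}$. If $\mathbf e_K^HD_\infty\mathbf e_K>0$, this set contains $(0,\sqrt{q_K}\mathbf e_K)$. Otherwise its closure contains $(\sqrt{q_K}\mathbf e_K,0)$, because $D_\infty$ has a positive eigenvalue. By (17), g-MUSIC fails on the event of Lemma 7. So the exponent is at most $\mathcal E_{\rm s}$.

Finally, suppose $\mathcal E_{\rm w}<\mathcal E_{\rm s}$. Choose a point that satisfies the weighted constraint strictly and has cost $\mathcal E'\in[\mathcal E_{\rm w},\mathcal E_{\rm s})$. A small neighborhood of it has probability at least $e^{-N(\mathcal E'+o(1))}$. For small $\delta$, the event $x_K-x_{K+1}\le\delta$ is exponentially less likely. On the rest of the neighborhood g-MUSIC fails, outside the negligible event of Lemma 6. Let $\mathcal E'\to\mathcal E_{\rm w}$. ∎

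### C. Outliers of the DoA Estimates

*Proof of Theorem 5(a).* Choose $\theta_0$ outside the arcs, and let $\tilde U=[U,u']$ span $U$ and $a(\theta_0)$. Steering vectors at a fixed distance are asymptotically orthogonal, so we may take $u'=a(\theta_0)+o(1)$. Apply Lemma 7 with the set $\mathcal O$ defined by
$$|u'^Hv_K|^2-|u'^Hv_{K+1}|^2>\|U^Hv_K\|^2. \tag{18}$$
Its closure contains $(0,\sqrt{q_K}\mathbf e_K)$.

Given $(X,B)$, the component of $v_K$ orthogonal to $\tilde U$ is uniform on a sphere of radius at most one. A union bound over a grid of $M^2$ directions shows that its inner product with $a(\theta)$ is $o(1)$ uniformly in $\theta$, with conditional probability tending to one.

Now consider the quadratic form of (17) at $a(\theta)$. On the arcs it is at most the right side of (18) plus $o(1)$. At $\theta_0$ it equals the left side plus $o(1)$. Hence the deepest minimum of the cost function lies outside all the arcs. ∎

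*Proof of Theorem 5(b).* Let $\mathbb P'$ be the law obtained by replacing $\gamma_2$ with $\gamma_*$ and keeping $U$. Put $q=1/w(z(\gamma_1))>0$. We first show that, for every $\eta>0$,
$$\mathbb P'\Big(\sup_\theta\big|a(\theta)^H\Pi_{\rm c}a(\theta)-q|a(\theta)^Hu_1|^2\big|>\eta\Big)\le e^{-\kappa N}. \tag{19}$$

By (F1) and (F3), $x_1$ and $x_2$ concentrate exponentially at $z(\gamma_1)$ and $x_+$. Outside an exponentially unlikely event, we thus have $v_1v_1^H=f_1(\hat R)$ and $v_2v_2^H\preceq f_2(\hat R)$. Here $f_1,f_2$ are arbitrarily narrow Lipschitz bumps equal to one near these two points.

By (F3), the spectral measure of $\hat R$ at a unit vector $a$ is asymptotically a mixture of three measures. Their Stieltjes transforms are $\omega(t)/[t(\gamma-\omega(t))]$, for $\gamma\in\{1,\gamma_*,\gamma_1\}$. The only mass above $x_+$ is an atom $q|a^Hu_1|^2$ at $z(\gamma_1)$. There is no atom at $x_+$, because $|\omega(t)-\gamma_*|\asymp|t-x_+|^{1/2}$. Applying (F1) to $a^Hf_i(\hat R)a$ on a grid of $M^2$ directions proves (19).

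The second moment of $d\mathbb P/d\mathbb P'$ under $\mathbb P'$ is $[1-(\gamma_2/\gamma_*-1)^2+o(1)]^{-N}$. By Cauchy–Schwarz, for small $\delta$ the event in (19) has $\mathbb P$-probability at most $e^{-N\mathcal E_0}$, with $\mathcal E_0=\kappa/4$. Since $\mathcal E_{\rm s}\le J(x_+,\gamma_2)\to0$ as $\gamma_2\downarrow\gamma_*$, we can also arrange $\mathcal E_{\rm s}<\mathcal E_0$.

It remains to choose $\eta$, depending only on $q$, so that there is no outlier outside that event. Up to a phase, $u_1=(a(\theta_1)+a(\theta_2))/\sqrt2+o(1)$. So the trigonometric polynomials
$$f(\theta)=a(\theta)^H\Pi_{\rm c}a(\theta),\qquad\bar f(\theta)=\tfrac q2\big|a(\theta)^H(a(\theta_1)+a(\theta_2))\big|^2$$
differ by at most $2\eta$. Bernstein's inequality gives $|f''-\bar f''|\le2\eta M^2$.

On the windows $\theta=\theta_k+t/M$, $|t|\le1$, the function $\bar f$ converges with two derivatives in $t$ to $q(1-\cos t)/t^2$. This limit has a negative second derivative there and equals $q/2$ at $t=0$. Outside the windows, $\bar f\le q(1-\cos1)+o(1)$, and $1-\cos1<1/2$. For small $\eta$, therefore, $f$ has exactly one local maximum in each window, and both exceed all values outside the windows. ∎

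## VIII. Conclusion

For a fixed number of sources above the separation boundary, the sample signal subspace has an explicit density approximation with vanishing relative error. It determines the probability of every MUSIC error event up to a factor $1+o(1)$. For bounded signal eigenvalues, g-MUSIC fails either through a deviation of its reweighted signal eigenvectors or through an eigenvalue crossing. The second mechanism is invisible to a CLT and can make g-MUSIC exponentially less reliable than MUSIC. All results are asymptotic, and their accuracy for small arrays has not been assessed here.

## Appendix A: Proof of Lemma 2

It suffices to consider sequences along which every $1/p_i$ converges, possibly to zero. Complete $Z_2$ to a standard $M\times N$ matrix by adding $K+L$ rows and $L$ columns, and call the resulting Gram matrix $T'$.

By the determinant lemma and concentration of Gaussian quadratic forms, each added row multiplies $\det(\mathbf I-T/p)$ by $1-1/\omega(p)+o_P(1)$. Each added column multiplies it by
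$$1-\frac1{\omega(p)}-\frac{c-1}p+o_P(1)=\frac{\omega(p)}p+o_P(1).$$
Hence
$$\det(p-T)=(1+o_P(1))\,\frac{\omega(p)^K}{(\omega(p)-1)^{K+L}}\,\det(p-T').$$

The truncation in $\mathcal D$ is inactive with probability tending to one. By (F2), the variable
$$\log\mathcal D-\sum_ie_i\Big[N\ell(p_i)+\log\frac{\omega(p_i)^K}{(\omega(p_i)-1)^{K+L}}\Big]$$
is asymptotically a centered Gaussian with variance $-\sum_{i,j}e_ie_j\log(1-\Omega(p_i,p_j))$. By (F1), it is sub-Gaussian about its mean, uniformly in the $p_i$. Its mean is therefore bounded, and its exponential moments converge to those of the Gaussian limit. The first two of these moments give the lemma. ∎

## Appendix B: Proof of Lemma 3

On $\{H(x)\succ0\}$ we have $0\prec H(x_k)\preceq G^{-1}$, which bounds $\Psi_T$.

*Rescaling.* Let $\Sigma=\operatorname{diag}(y_j)$, and let $t_r$ be the eigenvalues of $T$. Under $\tilde{\mathbb P}$,
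$$\Sigma^{1/2}H(x)\Sigma^{1/2}=\Sigma G^{-1}-\frac1N\sum_r\zeta_r\zeta_r^H=:\Sigma H_0+\frac\xi{\sqrt N},$$
$$\Sigma^{1/2}\big(H(x_k)-H(x)\big)\Sigma^{1/2}=\frac1N\sum_r\frac{x_k-x}{x_k-t_r}\,\zeta_r\zeta_r^H=:S_k'.$$
The $\zeta_r$ are independent $\mathcal{CN}(0,C_r)$ vectors with $C_r=\operatorname{diag}(y_j/(y_j-t_r))$.

Let $\mathcal G$ be the event that $\|T\|\le x_++\epsilon/2$ and that, for all $p,p'$ among the $p_i$, the averages
$$\frac1N\sum_r\frac p{p-t_r},\qquad\frac1N\sum_r\frac{pp'}{(p-t_r)(p'-t_r)}$$
are within $N^{-3/4}$ of the corresponding $\nu$-integrals. By (F1), (F2) and interlacing, $\mathbb P(\mathcal G^c)\le e^{-\kappa\sqrt N}$. On $\mathcal G$ we have $\mathbf I\preceq C_r\preceq C\,\mathbf I$, whatever the SNR.

Let $\varphi$ be the density of $\Sigma^{1/2}\Xi\Sigma^{1/2}$ on the real space of Hermitian matrices. Its covariance is bounded above and below. We have $\det(\Sigma)^{2L}\Psi=\int h\varphi$, where
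$$h(\xi)=\prod_k\det\Big(\Sigma H_0+\frac\xi{\sqrt N}+\Sigma S_k\Big)^2e^{-\sqrt N\operatorname{tr}\beta\Sigma^{-1}\xi}\;1\Big\{\Sigma H_0+\frac\xi{\sqrt N}\succ0\Big\}.$$

*Bounds on $\Psi$.* The matrices $\Sigma S_k$ are bounded, $0\preceq\beta\Sigma^{-1}\preceq\mathbf I$, and
$$\Sigma H_0+\mathbf I\preceq\Sigma G^{-1}\preceq\Sigma H_0+\gamma_*\mathbf I .$$
This gives $\int h\varphi\le C\det(\Sigma G^{-1})^{2L}$. Integrating only over $\mathbf I\preceq\sqrt N\xi\preceq2\mathbf I$ gives $\int h\varphi\ge N^{-C}\det(\Sigma G^{-1})^{2L}$.

*Replacing $S_k'$.* Fix $T\in\mathcal G$. Bernstein's inequality for sums of subexponential variables gives
$$(1-N^{-1/4})\Sigma S_k\preceq S_k'\preceq(1+N^{-1/4})\Sigma S_k$$
outside an event of probability $e^{-\kappa\sqrt N}$. When these bounds hold and $H(x)\succ0$, replacing $S_k'$ by $\Sigma S_k$ changes each determinant by a factor $1+o(1)$. On the exceptional event, both integrands are at most $C\det(\Sigma G^{-1})^{2L}\le N^C\int h\varphi$, so its contribution is negligible. It remains to show that $\int hf\sim\int h\varphi$, where $f$ is the density of $\xi$.

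*A weighted local limit theorem.* Let $|\xi|$ be the largest absolute coordinate of $\xi$ in an orthonormal basis. Let $E$ be a basis element or its negative, and let $\Theta$ be Hermitian. Then
$$\tilde{\mathbb E}\,e^{\operatorname{tr}(E+\mathrm i\Theta)\xi}=e^{\operatorname{tr}(E+\mathrm i\Theta)\tilde{\mathbb E}\xi}\prod_r\frac{e^{\operatorname{tr}C_r(E+\mathrm i\Theta)/\sqrt N}}{\det\big(\mathbf I+C_r(E+\mathrm i\Theta)/\sqrt N\big)},$$
with $\tilde{\mathbb E}\xi=O(N^{-1/4})$. By Taylor expansion, this differs from the same transform of $\varphi$ by $o(1)$, locally uniformly in $\Theta$.

Each determinant has modulus at least $\det(\mathbf I+C_rE/\sqrt N)\,(1+\kappa|\Theta|^2/N)^{1/2}$. The transform is therefore bounded in modulus by
$$C(1+\kappa|\Theta|^2/N)^{-n/2}\le C(1+\kappa'|\Theta|^2)^{-K^2},$$
which is integrable in dimension $K^2$. Fourier inversion, for each of the finitely many $E$, gives uniformly
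$$\sup_\xi e^{|\xi|}\,|f(\xi)-\varphi(\xi)|\to0. \tag{20}$$

*From absolute to relative error.* For $t\ge1$ we claim that $h(t\xi)\le t^{2KL}h(\xi)$. Suppose $\Sigma H_0+t\xi/\sqrt N\succ0$. Then $\Sigma H_0+\xi/\sqrt N\succ0$ by convexity, and $\operatorname{tr}\beta\Sigma^{-1}\xi\ge0$ because $\beta H_0=0$. Also, each matrix in the product at $t\xi$ is at most $t$ times the one at $\xi$. This proves the claim.

It follows that $\int_{|\xi|\le t}h\le t^{K^2+2KL}\int_{|\xi|\le1}h$. Summing over unit shells gives
$$\int h\,e^{-|\xi|}\,d\xi\le C\int_{|\xi|\le1}h\le C\int h\varphi .$$
Together with (20), this yields $\int hf=(1+o(1))\int h\varphi$. ∎

## Appendix C: Proof of Lemmas 6 and 7

*Proof of Lemma 6.* We use the contour representation of [3]. Let
$$m(t)=\frac1N\operatorname{tr}(t-Y^HY/N)^{-1}=\frac1t\prod_k\frac{t-\mu_k}{t-x_k},\qquad\text{so that}\qquad-\frac{t\,m'(t)}{m(t)}=1+\sum_kr_k(t).$$
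By (F1), we may assume that the empirical law of $Y^HY/N$ is as close to $\nu$ as we wish. In particular $x_{K+1}\ge x_+-\delta/4$, which gives the bound on $x_K$.

Let $\mathcal C$ be the positively oriented boundary of the rectangle $[x_K-\delta/2,\bar x+1]\times[-1,1]$. It stays a fixed distance from the eigenvalues and from $[0,x_+]$. Hence $m$ and $m'$ are uniformly close on $\mathcal C$ to $1/\omega$ and its derivative.

The function $1/\omega$ is holomorphic and has no zeros in $\operatorname{Re}t>x_+$. By Rouché's theorem, $m$ has as many zeros as poles inside $\mathcal C$. So $\mathcal C$ encloses exactly the $x_k$ and $\mu_k$ with $k\le K$. Computing residues and comparing with (5) gives
$$\Pi_{\rm g}=\frac1{2\pi\mathrm i}\oint_{\mathcal C}-\frac{t\,m'(t)}{m(t)}\,(t-\hat R)^{-1}dt .$$
Replacing $-tm'/m$ by the uniformly close function $w$ turns the integral into $\sum_{k\le K}w(x_k)v_kv_k^H$. ∎

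*Proof of Lemma 7.* Start from (15), exchange $b_K$ and $b_{K+1}$ if necessary, and append $(x_{K+2},b_{K+2})=(x_+,0)$. The cost is still $\mathcal E_{\rm s}$, since all $g_j<\gamma_*$. For small $\epsilon$, consider the event defined by the following conditions:

- $B$ lies in a small closed ball within $\epsilon$ of this configuration, on which $(b_K,b_{K+1})\in\mathcal O$;
- $|x_k-z(\gamma_k)|\le\epsilon$ for $k<K$, $|x_{K+1}-x_{\rm s}|\le\epsilon$, and $x_{K+2}\in[x_++\epsilon,x_++2\epsilon]$;
- $d:=x_K-x_{K+1}\le N^{-2}$.

The integral of $\Delta(X)^2$ over these eigenvalues is at least $\kappa N^{-6}$. By (12) and continuity, the event has probability at least $e^{-N(\mathcal E_{\rm s}+\eta)}$ if $\epsilon$ is small.

On this event, the pair $x_K,x_{K+1}$ stays a fixed distance from all other eigenvalues. Any root $\mu$ near the pair therefore satisfies
$$\frac{x_K}{x_K-\mu}+\frac{x_{K+1}}{x_{K+1}-\mu}=O(N).$$
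For $\mu_K$, the two terms have opposite signs and size at least $N^2$. Hence $\mu_K-x_{K+1}=(\frac12+o(1))d$. For any other root the terms have the same sign, so its distance from the pair is at least $\kappa/N$.

By interlacing, each sum in (5) is an alternating sum of terms $t/(t-x_k)$ and $t/(t-\mu_k)$ of decreasing size. Each remainder is thus bounded by its first term. This gives
$$\psi_K=\frac{x_K}d+O(N),\qquad\psi_{K+1}=-x_{K+1}\Big(\frac{2+o(1)}d-\frac1d\Big)+O(N),$$
and $\psi_m=O(1)$ uniformly for all other $m$. Multiplying by $d/x_K$ proves (17). ∎

## References

[1] D. Schenck, X. Mestre and M. Pesavento, "Probability of resolution of MUSIC and g-MUSIC: An asymptotic approach," arXiv:2106.08738, 2021.

[2] R. O. Schmidt, "Multiple emitter location and signal parameter estimation," *IEEE Trans. Antennas Propag.*, vol. 34, 1986.

[3] X. Mestre and M. A. Lagunas, "Modified subspace algorithms for DoA estimation with large arrays," *IEEE Trans. Signal Process.*, vol. 56, 2008.

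[4] M. Kaveh and A. Barabell, "The statistical performance of the MUSIC and the minimum-norm algorithms in resolving plane waves in noise," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, 1986.

[5] J. K. Thomas, L. L. Scharf and D. W. Tufts, "The probability of a subspace swap in the SVD," *IEEE Trans. Signal Process.*, vol. 43, 1995.

[6] B. Nadler, "Finite sample approximation results for principal component analysis: A matrix perturbation approach," *Ann. Statist.*, vol. 36, 2008.

[7] B. A. Johnson, Y. I. Abramovich and X. Mestre, "MUSIC, G-MUSIC, and maximum-likelihood performance breakdown," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[8] P. Vallet, X. Mestre and P. Loubaton, "Performance analysis of an improved MUSIC DoA estimator," arXiv:1503.01271, 2015.

[9] Z. Bao, X. Ding, J. Wang and K. Wang, "Statistical inference for principal components of spiked covariance matrices," arXiv:2008.11903, 2020.

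[10] K. Shimizu and H. Wang, "The joint density of top k sample eigenvectors and principal subspace inference," arXiv:2609.07028, 2026.

[11] G. Biroli and A. Guionnet, "Large deviations for the largest eigenvalues and eigenvectors of spiked random matrices," arXiv:1904.01820, 2019.

[12] A. Guionnet and J. Husson, "Asymptotics of k dimensional spherical integrals and applications," arXiv:2101.01983, 2021.

[13] P. J. Forrester, "Large deviation eigenvalue density for the soft edge Laguerre and Jacobi β-ensembles," *J. Phys. A*, vol. 45, 2012.

[14] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, 1960.

[15] A. Guionnet and O. Zeitouni, "Concentration of the spectral measure for large matrices," *Electron. Commun. Probab.*, vol. 5, 2000; M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[16] Z. D. Bai and J. W. Silverstein, "CLT for linear spectral statistics of large-dimensional sample covariance matrices," *Ann. Probab.*, vol. 32, 2004.

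[17] J. Baik and J. W. Silverstein, "Eigenvalues of large sample covariance matrices of spiked population models," *J. Multivariate Anal.*, vol. 97, 2006.

[18] X. Mestre, "On the asymptotic behavior of the sample estimates of eigenvalues and eigenvectors of covariance matrices," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[19] W. Hachem, P. Loubaton, X. Mestre, J. Najim and P. Vallet, "A subspace estimator for fixed rank perturbations of large random matrices," *J. Multivariate Anal.*, vol. 114, 2013.

[20] A. T. James, "Distributions of matrix variates and latent roots derived from normal samples," *Ann. Math. Statist.*, vol. 35, 1964.
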